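\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\PL}{\mathrm{PL}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{Continuous Approximation of Bi-Lipschitz Maps by Invertible Neural Networks: A Threshold at Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether the weights of an invertible neural network (INN) on $\R^d$ can be chosen continuously in an orientation-preserving bi-Lipschitz target. For $d=2,3$, we construct from $O(N)$ samples a spline coupling network with $O(N)$ parameters and $O(\log N)$ layers. It approximates the target on a cube, and the inverse on the image of the cube, with uniform error $O(N^{-1/d})$ and with Lipschitz constants independent of $N$. This rate is optimal among continuous selection rules. With a convex parameter set, exactly two rules for $d=2$, and four for $d=3$, are needed so that one of them always succeeds. For $d\ge4$, no finite number of rules suffices for all bi-Lipschitz constants. This holds for every unpadded architecture that can be deformed to linear maps, whatever its size. The three-dimensional construction rests on a smoothing theorem for infinite-dimensional families of homeomorphisms. That theorem also implies that the homeomorphism group of a closed $3$-manifold is an absolute neighborhood retract.
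\end{abstract}

\section{Introduction}

An invertible neural network (INN) represents a map and its inverse with one set of weights. The most common designs are built from coupling layers, which change some coordinates by an affine map \cite{Dinh} or a monotone spline \cite{Muller} whose coefficients depend on the other coordinates. Their universality for diffeomorphisms is well understood \cite{Teshima}. Their stability is less so: trained INNs can have exploding inverses \cite{Behrmann}, and universal constructions are often badly conditioned \cite{Koehler}.

Jin, Zhou and Zou \cite{JZZ} obtained an approximation rate for bi-Lipschitz targets. From $N$ grid samples they build a network with $O(N)$ layers and $\mathcal L^2$ error $O(N^{-1/d})$. Their Lipschitz bounds grow like a power of $N$, and they leave open both the optimality of the rate and the analysis of training. Lui, Xu and Zhang \cite{Lui} proved $C^1$ rates for spline couplings and $C^2$ diffeomorphisms of the square. For a single bi-Lipschitz map, Daneri and Pratelli \cite{DP} gave piecewise affine approximants with controlled constants in the plane. David, Romney and Schul \cite{DRS} did so in all dimensions outside a set of small measure.

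In this work we ask for networks that are uniformly accurate, well conditioned, and continuous in the target. Continuity is the basic stability requirement of nonlinear approximation theory \cite{DHM}. It also holds automatically for a fixed number of gradient steps from a fixed initialization, provided that the gradient of the loss is continuous in the weights and the data.

Let $K=[-1,1]^d$, and let $\T_d$ be the homeomorphism group of $\R^d$ with the topology of locally uniform convergence. The targets form the compact set
\[
\B_L=\{F\in\T_d:\ F\text{ preserves orientation},\ F(0)=0,\ \Lip(F)\le L,\ \Lip(F^{-1})\le L\}.
\]
An \emph{architecture} is a continuous map $\theta\mapsto\Phi_\theta$ from a set $\Theta\subset\R^W$ to $\T_d$. A \emph{rule} is a continuous map $\B_L\to\Theta$. The architecture is \emph{convex} if $\Theta$ is convex, and \emph{linearizable} if $\theta\mapsto\Phi_\theta$ is homotopic to a map into $GL(d)$. Compositions of coupling layers, contractive residual blocks, neural ODEs and invertible linear layers are linearizable, since each nonlinear layer can be scaled to the identity. So is any $C^1$-continuous family of diffeomorphisms, by zooming in at the origin. We allow several rules, such as several initializations, and require only that one of them succeeds on each target. We prove the following.
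\begin{itemize}
\item[(i)] For $d=2$ two rules, and for $d=3$ four rules, attain the uniform rate $N^{-1/d}$ for the forward and inverse maps with bounded Lipschitz constants. The architecture is convex and consists of spline coupling layers. One rule suffices if a linear layer is appended (Theorem \ref{thm:main}).
\item[(ii)] For $L>1$, no fixed number of rules attains a better rate (Theorem \ref{thm:rate}). For convex architectures the numbers two and four are minimal (Theorem \ref{thm:no}).
\item[(iii)] For every $d\ge4$ and $m\geq1$ there are $L$ and $\epsilon>0$ such that any $m$ rules for linearizable architectures all have error at least $\epsilon$ on a common target in $\B_L$ (Theorem \ref{thm:no}). Accuracy in $\mathcal L^p$ then forces the Lipschitz constants to grow polynomially (Corollary \ref{cor:Lp}).
\end{itemize}
Statement (ii) answers the optimality question of \cite{JZZ} for continuous rules. We make no optimality claim without continuity, where ordinary ReLU networks are known to do better \cite{Yarotsky}. Statement (iii) covers $d=4$, where piecewise affine approximation of even a single bi-Lipschitz map is described as open in \cite[Remark 1.4]{DRS}.

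The main difficulty is the case $d=3$ of (i). By work of Cerf and Hatcher \cite{Cerf,Hatcher83}, finite-dimensional families of three-dimensional homeomorphisms can be deformed to diffeomorphisms. The class $\B_L$ is infinite-dimensional, however, and homeomorphisms cannot be averaged. The same difficulty underlies the homeomorphism group problem, which asks whether the homeomorphism group of a compact manifold is an absolute neighborhood retract (ANR). It was solved for surfaces in \cite{LM} and is listed as open in dimensions at least three in \cite{West}. Our key observation is that finite intersections of nearby collars of a surface are irreducible, so that the relevant spaces of surfaces inside them are all contractible. This permits a continuous selection over a parameter space of any dimension. It also settles the problem for closed $3$-manifolds (Corollary \ref{cor:anr}), which to our knowledge is new.

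Several ideas are borrowed. Counting continuous branches of an algorithm goes back to Smale \cite{Smale87}. Xiang and Li \cite{XL} observed that four branches occur in regression of three-dimensional rotations. Furuya et al.\ \cite{Furuya} found an orientation obstruction to continuous discretization of diffeomorphisms of Hilbert space. Obtaining uniform bounds from compactness at each scale follows Tukia and V\"ais\"al\"a \cite{TV}. Statement (iii) uses deep results on the homotopy type of $\T_d$, namely \cite{KS,GRW} for $d\ge5$ and the preprints \cite{Watanabe,LX} for $d=4$.

The paper is organized as follows. Section \ref{sec:smooth} proves the smoothing theorem, Section \ref{sec:inn} constructs the networks and estimates their error, and Section \ref{sec:lower} gives the lower bounds. The appendix shows that lifting to $\R^{2d}$ removes the obstruction.

\section{Smoothing families of homeomorphisms}\label{sec:smooth}

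\subsection{Preliminaries}

In this section $d\in\{2,3\}$, $P$ is an arbitrary separable metrizable space, and $P_0\subset P$ is closed. A \emph{family} is a continuous map $(p,x)\mapsto f_p(x)\in\R^d$ on an open subset of $P\times\R^d$ with each $f_p$ injective. It is \emph{smooth} on an open set if all $x$-derivatives exist and are jointly continuous there, and $Df_p$ is invertible. ``Near'' a set means on an open neighborhood of it.

A family $g$ of homeomorphisms of $\R^d$ is \emph{supported in} a bounded open set $U$ if it is the identity near $P\times(\R^d\setminus U)$. We say that $f$ \emph{can be smoothed near $Z$ within $U$} if there is such a $g$, with $g_p=\id$ for $p$ near $P_0$, for which $f_pg_p$ is smooth near $P\times Z$. Here $f$ is understood to be defined near $P\times\overline U$.

Every open cover of $P$ has a countable open refinement $\{V_i\}$ in which each member meets only finitely many others. There are then closed sets $Q_i\subset V_i$ that still cover $P$. We call $\{Q_i\subset V_i\}$ a \emph{good cover}. We use four classical facts.

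\begin{itemize}
\item[(F1)] \cite{Moise,Bing,Munkres} Let $f$ be a single embedding, smooth near a closed set $A$. Let $Z$ be compact, and let $U\supset Z\setminus A$ be open, both in the domain of $f$. There is a homeomorphism $k$, arbitrarily close to $\id$ and compactly supported in $U\setminus A$, such that $fk$ is smooth near $Z$.
\item[(F2)] \cite[Theorem 5.1]{EK}, valid for all $d$. Let $U$ be open, $Z\subset U$ compact, and $A'$ a neighborhood of a closed set $A$. Let $j:U\to\R^d$ be an embedding sufficiently close to the inclusion and equal to it on $U\cap A'$. Then $j$ agrees on $Z$ with a homeomorphism $k(j)$ that is the identity on $A$ and outside a fixed compact subset of $U$. The map $k$ is continuous and sends the inclusion to $\id$.
\item[(F3)] \cite{Smale59,Hatcher83} The group of diffeomorphisms of $\R^d$ that are the identity outside a given smooth ball, or a given smooth solid torus if $d=3$, is contractible. The inclusion $O(d)\to\T_d$ is a weak homotopy equivalence.
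\item[(F4)] \cite{Epstein,Gramain,Waldhausen,Hatcher76} Let $S$ be an arc if $d=2$, and a disc or annulus if $d=3$. Let $O$ be a smooth orientable $d$-manifold with boundary, irreducible if $d=3$. Let $e:S\to O$ be a smooth, proper, $\pi_1$-injective embedding. The space of such embeddings that have the same infinite jet as $e$ along $\partial S$, and are homotopic to $e$ relative to $\partial S$, is weakly contractible.
\end{itemize}
In (F4) for $d=3$, connectedness is Waldhausen's theorem; a Dehn twist of the parametrization is excluded by the homotopy condition. The vanishing of the higher homotopy groups is Hatcher's theorem. Noncompact $O$ is treated by exhaustion with compact irreducible submanifolds.

For a compact $d$-dimensional submanifold $M\subset\R^d$, let $\Hh(M)$ be the group of homeomorphisms that are the identity outside $\Int M$. If $M$ is a ball centered at $0$, the Alexander trick $g\mapsto sg(\cdot/s)$ contracts $\Hh(M)$.

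\begin{lemma}\label{lem:cut}
Let $\Hh(M)$ be contractible, and let $Q\subset V\subset P$ with $Q$ closed and $V$ open. A family $g$ over $V$ supported in $\Int M$ agrees, for $p$ near $Q$, with such a family over $P$. The new family is the identity outside a closed subset of $P$ contained in $V$, and wherever $g_p=\id$.
\end{lemma}
\begin{proof}
Conjugate by an isotopy that pushes $M$ into its interior. Then apply a contraction $c_s$ of the group of the smaller copy, replaced by $c_s(g)c_s(\id)^{-1}$ so that it fixes $\id$. This gives a homotopy $\Gamma_s$ with $\Gamma_0(g)=g$ and $\Gamma_1(g)=\Gamma_s(\id)=\id$, which preserves the property of being supported in $\Int M$. Take $\Gamma_{\lambda(p)}(g_p)$, where $\lambda=0$ near $Q$ and $\lambda=1$ near $P\setminus V$.
\end{proof}

\subsection{Construction}

We shall smooth a family cell by cell on a cubical grid. The local problems are solved in three steps:
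\begin{itemize}
\item[(i)] fill in a ball when the family is smooth near its boundary;
\item[(ii)] select a smooth surface in each topological collar, and move the family onto it;
\item[(iii)] reduce edges to surfaces, and vertices to edges.
\end{itemize}

\begin{lemma}\label{lem:top}
Let $U$ be bounded, open and diffeomorphic to $\R^d$. If $f$ is smooth near $P\times\partial U$ and $P_0\times\overline U$, then $f$ can be smoothed near $\overline U$ within $U$. The smoothing family is homotopic to $\id$ through families supported in $U$.
\end{lemma}
\begin{proof}
Identify $U$ with $\R^d$, and rescale by a continuous function of $p$ so that $f$ is smooth for $|x|>1/3$. Let $D$ be the closed unit ball and $A=\{1/2\le|x|\le1\}$. Restriction of smooth embeddings from $D$ to $A$ is a locally trivial bundle \cite{Palais}. The fiber over $f_p|_A$ is nonempty, by the smooth Schoenflies theorem and the extendability of diffeomorphisms of $S^{d-1}$. It is contractible by (F3). Hence the pulled-back bundle over $P$ has a section $e_p$ equal to $f_p|_D$ for $p$ near $P_0$ \cite{Dold}. Both $e_p(D)$ and $f_p(D)$ are the compact region bounded by $f_p(\partial D)$. Take $g_p=f_p^{-1}e_p$, extended by the identity. The Alexander trick gives the homotopy.
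\end{proof}

In the next two lemmas $S$ is as in (F4), $M=S\times[-1,1]$ is smoothly embedded in $\R^d$, and $S$ is identified with $S\times\{0\}$. We assume that
\begin{equation}\label{eq:collar}
f\text{ is smooth near }P\times\partial S\times[-1,1]\text{ and near }P_0\times S.
\end{equation}
The following selection lemma is the step that handles infinite-dimensional $P$.

\begin{lemma}\label{lem:select}
Suppose in addition that $f_p$ equals a fixed map $f_*$ near $P\times\partial S\times[-1,1]$. Then there are smooth embeddings $e_p:S\to f_p(M)$, continuous in $p$ in the $C^\infty$ topology, such that $e_p(\Int S)\subset f_p(\Int M)$ and $e=f$ near $(P\times\partial S)\cup(P_0\times S)$. Moreover, $e_p$ is homotopic to $f_p|_S$ in $f_p(M)$ relative to $\partial S$.
\end{lemma}
\begin{proof}
For $q\in P$ put $O_q=f_q(S\times(-\frac12,\frac12))$. For $p$ close to $q$,
\begin{equation}\label{eq:sandwich}
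f_p(S)\subset O_q\subset f_p(S\times(-1,1)).
\end{equation}
Indeed, the maps agree near $\partial S\times[-1,1]$. On the remaining compact part, the inclusions follow from uniform closeness and the degree. Choose a good cover and points $q_i$ such that \eqref{eq:sandwich} holds for $q=q_i$ and $p\in Q_i$. For each nonempty set $\sigma$ of indices with $Q_\sigma:=\bigcap_{i\in\sigma}Q_i\ne\emptyset$, put
\[
O_\sigma=\bigcap_{i\in\sigma}O_{q_i}.
\]
The set $\sigma$ is finite, so $O_\sigma$ is a smooth manifold with boundary $f_*(\partial S\times(-\frac12,\frac12))$.

If $d=3$, then $O_\sigma$ is irreducible. To see this, note that a smooth sphere in $\Int O_\sigma$ bounds a ball in $\R^3$. Since $H_2(\Int O_{q_i})=0$, the sphere has winding number zero about each point outside $\Int O_{q_i}$. Thus the ball lies in every $O_{q_i}$, $i\in\sigma$.

For $p\in Q_\sigma$, let $Y_\sigma(p)$ be the space of smooth proper embeddings $S\to O_\sigma$ that have the jet of $f_*$ along $\partial S$ and are homotopic to $f_p|_S$ in $O_\sigma$ relative to $\partial S$. It is nonempty by (F1). Its elements are $\pi_1$-injective, because they are so in $f_p(M)\supset O_\sigma$. By (F4), applied in the component of $O_\sigma$ containing $f_p(S)$, it is weakly contractible. It is also open in a closed affine subspace of $C^\infty(S,\R^d)$. It is therefore an absolute retract. Straight-line homotopies show that $Y_\sigma(p)$ is locally constant in $p\in Q_\sigma$. Finally, $Y_\tau(p)\subset Y_\sigma(p)$ for $\tau\supset\sigma$ and $p\in Q_\tau$.

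Set $e_p=f_p|_S$ on a closed neighborhood $Q_0$ of $P_0$ over which $f$ is smooth near $S$. Each $\sigma$ has only finitely many supersets $\tau$ with $Q_\tau\neq\emptyset$, so we can define $e$ on $Q_\sigma$ by induction on their number. At that stage $e$ is already defined on the closed subset
\[
(Q_0\cap Q_\sigma)\cup\bigcup_{\tau\supsetneq\sigma}Q_\tau,
\]
with $e_p\in Y_\sigma(p)$. Extend it over $Q_\sigma$ with the same property, using that the spaces $Y_\sigma(p)$ are absolute retracts. The definitions are consistent since $Q_\sigma\cap Q_{\sigma'}=Q_{\sigma\cup\sigma'}$. The result is continuous since the closed cover is locally finite.

It remains to obtain equality near $\partial S$. The difference $f_p|_S-e_p$ is flat along $\partial S$. Multiply it by a cutoff in a collar of $\partial S$ of width $\rho(p)$, and add the product to $e_p$. As $\rho\to0$ this correction tends to zero in $C^\infty$, locally uniformly in $p$. A sufficiently small continuous $\rho>0$ therefore preserves the other properties.
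\end{proof}

\begin{lemma}\label{lem:surface}
If \eqref{eq:collar} holds and $\Hh(M)$ is contractible, then $f$ can be smoothed near $S$ within $\Int M$.
\end{lemma}
\begin{proof}
First assume that Lemma \ref{lem:select} applies. Let $\nu_p$ be the unit normal of $e_p$ that matches the orientation of $f_p$. Let $\chi(p,x)$ be a cutoff, smooth in $x$, equal to one near $(P\times\partial S)\cup(P_0\times S)$ and supported where $f$ is smooth and $e=f$. Put
\[
E_p(x,t)=\chi(p,x)f_p(x,t)+(1-\chi(p,x))\big(e_p(x)+t\nu_p(x)\big).
\]
Then $E_p(x,0)=e_p(x)$, and $\partial_tE_p(x,0)$ is transverse to $e_p$. So $E$ is a smooth family near $P\times S$. The family $j_p=f_p^{-1}E_p$ is the identity near $P\times\partial S$ and for $p$ near $P_0$. Call $g$ a \emph{solution} over an open set $V\subset P$ if it is supported in $\Int M$ and equals $j$ near $V\times S$. We need a solution over $P$ that is the identity near $P_0$.

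Fix $q\in P$. By (F1), there is $k$ close to $\id$ and compactly supported in $\Int M$ such that $f_qk$ is smooth on $S\times[-a,a]$, with $a<1$ so large that this set contains $k^{-1}j_q(S)$ in its relative interior. Then $k^{-1}j_q$ is smooth near $S$. By (F4), its restriction to $S$ is isotopic to the inclusion. Smooth isotopy extension and uniqueness of tubular neighborhoods extend its germ along $S$ to a diffeomorphism compactly supported in $\Int M$. Composing with $k$ gives a solution $g_q$ at the point $q$. Applying (F2) to $g_q^{-1}j_p$ gives a solution over a neighborhood of $q$.

Take a good cover with a solution $g^i$ over each $V_i$. Suppose that $g$ is a solution near $Q=P_0\cup Q_1\cup\dots\cup Q_{i-1}$, starting with the identity near $P_0$. Where both are defined, $(g^i)^{-1}g$ is the identity near $S$. It is thus a product of two families supported in the interiors of $S\times[-1,0]$ and $S\times[0,1]$, both homeomorphic to $M$. By Lemma \ref{lem:cut} over $V_i$, it agrees near $Q\cap V_i$ with such a product $b$ defined over all of $V_i$. Then $g$ and $g^ib$ combine to a solution near $Q\cup Q_i$. By local finiteness the induction yields a solution over $P$, and $f_pg_p=E_p$ is smooth near $S$.

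In general, fix $q$ and a cutoff $\psi$ equal to one near $f_q(\partial S\times[-1,1])$, with sufficiently small support. For $p$ near $q$, the maps $u_p=\id+\psi\cdot(f_pf_q^{-1}-\id)$ form a smooth family of diffeomorphisms, and Lemma \ref{lem:select} applies to $u_p^{-1}f_p$. Take a good cover by such neighborhoods. At step $i$ apply the case already proved over $V_i$, with $(P_0\cup Q_1\cup\dots\cup Q_{i-1})\cap V_i$ in place of $P_0$, and extend the result by Lemma \ref{lem:cut}. The locally finite composition of these families smooths $f$.
\end{proof}

\begin{lemma}\label{lem:torus}
If $M\subset\R^3$ is a solid torus, then $\Hh(M)$ is contractible.
\end{lemma}
\begin{proof}
We may take $M$ smooth. Let $P=\Hh(M)$ and $P_0=\emptyset$. By conjugation as in Lemma \ref{lem:cut}, the tautological family is homotopic to a family $f$ supported in $\Int M$. Let $S$ be a meridian disc. Its collar is a ball, so Lemma \ref{lem:surface} smooths $f$ near $S$. Lemma \ref{lem:top} with $U=\Int M\setminus S$ then makes it smooth everywhere. Both corrections are null-homotopic in $\Hh(M)$. Hence the identity of $\Hh(M)$ factors up to homotopy through a group that is contractible by (F3).
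\end{proof}

\begin{lemma}\label{lem:cell}
Let $c\subset\R^d$ be a closed $k$-dimensional cube, $0\le k\le d$. Let $U$ be a bounded open set with $U\cap c=c\setminus\partial c$. If $f$ is smooth near $P\times\partial c$ and $P_0\times\overline U$, then $f$ can be smoothed near $c$ within $U$.
\end{lemma}
\begin{proof}
Let $k\ge1$. Choose smooth coordinates, depending continuously on $p$, in which a thin neighborhood of a large part of $c$ is $D^k\times D^{d-k}\subset U$. We arrange that $f$ is smooth near $\partial D^k\times D^{d-k}$ and near the rest of $c$. The cases $k=d$ and $k=d-1$ are Lemmas \ref{lem:top} and \ref{lem:surface}. For $k=1$ and $d=3$, first smooth near the annulus $D^1\times\{|y|=\frac12\}$ by Lemmas \ref{lem:surface} and \ref{lem:torus}. Then apply Lemma \ref{lem:top} to the cylinder that it encloses.

Let $k=0$. After rescaling, $c=\{0\}$ and $U$ contains the ball $B(0,5)$. By (F1) and (F2), each point of $P$ has a neighborhood $V$ carrying a family $k_p$, supported in $B(0,4)$ and moving points by less than one, such that $f_pk_p$ is smooth on $B(0,3)$. Let $|a|=1$. Precomposing with a smooth flow in $B(0,3)$ that moves $a$ to $k_p^{-1}(a)$, we may assume $k_p(a)=a$. Conjugate $k_p$ by an embedding of $B(0,4)$ into a prescribed ball about $a$ that is the identity near $a$. This does not change the germ of $k_p$ at $a$. Thus, over the \emph{same} $V$, we can smooth $f$ near $a$ within an arbitrarily small ball.

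Take a good cover by such neighborhoods, and a closed neighborhood $Q_0$ of $P_0$ over which $f$ is smooth near $\overline U$. Replace $Q_i$ by $Q_i\setminus\Int Q_0$ and $V_i$ by $V_i\setminus P_0$. Choose unit vectors $a_i$ and disjoint small balls $B_i\ni a_i$ such that each segment $[0,a_i]$ has a neighborhood missing all $B_j$, $j\ne i$. By Lemma \ref{lem:cut}, we may assume that $f$ is smooth near $Q_i\times\{a_i\}$ for all $i\geq1$.

Suppose that $f$ is smooth near $Q\times\{0\}$, where $Q=Q_0\cup\dots\cup Q_{i-1}$. Choose closed neighborhoods $Q'$ of $Q$ and $Q_i'\subset V_i$ of $Q_i$ such that $f$ is smooth near $Q'\times\{0\}$ and $Q_i'\times\{a_i\}$. The case $k=1$ and Lemma \ref{lem:cut} make $f$ smooth near $(Q'\cap Q_i')\times[0,a_i]$, without changing it near the endpoints. Let $\lambda:P\to[0,1]$ be supported in $\Int Q_i'$ and equal to one near $Q_i\setminus\Int Q'$. Precompose $f_p$ with a smooth flow, supported near $[0,a_i]$, that carries $0$ to $\lambda(p)a_i$. The result is smooth near $(Q\cup Q_i)\times\{0\}$. This step acts only over $V_i$ and leaves the other balls untouched. Induction and local finiteness complete the proof.
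\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:smooth}
Let $d\in\{2,3\}$, and let $f$ be a family of homeomorphisms of $\R^d$ over a separable metrizable space $P$, smooth near $P_0\times\R^d$. There is a family $g_{p,s}$, $s\in[0,1]$, of homeomorphisms such that $f_pg_{p,1}$ is smooth on $P\times\R^d$,
\[
g_{p,s}=\id\ \text{ if }s=0\text{ or }p\in P_0,\qquad |g_{p,s}(x)-x|\le(d+1)\sqrt d.
\]
Suppose that $\Z^d$ acts on $P$ preserving $P_0$, and that $f_{a\cdot p}(x)-f_p(x+a)$ is independent of $x$. Then we may also require $g_{a\cdot p,s}(x)=g_{p,s}(x+a)-a$.
\end{theorem}
\begin{proof}
For the cell $c=[0,1]^k\times\{0\}$ with $k\ge1$, let
\[
U_c=\{(x,y):x\in(0,1)^k,\ |y|_\infty<\mathrm{dist}(x,\partial[0,1]^k)\}.
\]
For $c=\{0\}$ let $U_c=(-\frac12,\frac12)^d$. Define $U_c$ for the other cells of the unit grid by symmetry. These sets are convex, with diameter at most $\sqrt d$. Those belonging to $k$-cells are pairwise disjoint and miss the $(k-1)$-skeleton.

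Apply Lemma \ref{lem:cell} to all $k$-cells, for $k=0,\dots,d$ in turn. Join each correction to $\id$ by the Alexander trick in $U_c$, and compose. In the equivariant case, choose a correction $g^c$ for one cell $c$ in each translation class, and use $x+a\mapsto g^c_{a\cdot p}(x)+a$ on $U_c+a$. The corrected family again satisfies the equivariance hypothesis, so the induction continues.
\end{proof}

\begin{corollary}\label{cor:anr}
The group $\Hh([0,1]^3)$ is an absolute retract. The homeomorphism group of every closed $3$-manifold is an ANR.
\end{corollary}
\begin{proof}
Let $P=\Hh([0,1]^3)$. Deform the tautological family by conjugating with homotheties about the center of the cube, down to the ratio $1-1/n$. Then apply the preceding proof to the interior cells of the grid of mesh $1/n$. We obtain homotopies $P\times[0,1]\to P$ from the identity to maps that factor through the diffeomorphisms in $P$ with the $C^\infty$ topology. That space is open in an affine Fr\'echet space, and so is an ANR. The corrections move points by $O(1/n)$. Hence, for every $f\in P$ and neighborhood $V$ of $f$, the homotopies keep a fixed smaller neighborhood inside $V$ for all large $n$. By Hanner's domination criterion \cite[Theorem 7.2]{Hanner}, a separable metrizable space with such homotopies is an ANR. Since $P$ is contractible, it is an absolute retract.

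On a closed $3$-manifold, repeated use of (F2) factors each element of an open neighborhood $V$ of $\id$, continuously, into homeomorphisms supported in finitely many fixed balls. So $V$ is a retract of its preimage under the multiplication map, which is open in a finite product of copies of $P$. Thus $V$ is an ANR, and being an ANR is a local property \cite{Hanner}.
\end{proof}

\section{Invertible neural networks}\label{sec:inn}

A \emph{spline coupling layer} is a map $x\mapsto x+u(x)e_i$. Here $u$ is continuous, piecewise affine on the standard triangulation of a uniform grid in a cube, and zero outside the cube. The parameters are the nodal values, with the difference quotients along coordinate edges bounded by $1/(2\sqrt d)$. They form a compact convex set, and $\Lip(u)\le\frac12$. With the other coordinates fixed, the layer is an increasing linear spline in $x_i$, so it has an explicit inverse. In this section $d\in\{2,3\}$, and $C$ denotes constants depending only on $d$ and $L$.

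\subsection{Construction}

We first construct a substitute for mollification that preserves invertibility.

\begin{lemma}\label{lem:moll}
There is $C_0=C_0(d,L)$ such that for every sufficiently small $\eta>0$ the following holds with some integers $\nu,r\geq1$. Put $t_n=2^{-\lfloor n/\nu\rfloor}$. Each $F\in\B_L$ determines $C_0$-bi-Lipschitz diffeomorphisms $F_n$ of $\R^d$, $n\ge0$, continuous in $F$ in $C^\infty_{\rm loc}$, with
\[
\|F_n-F\|_\infty\le C_0t_n,\qquad \|D^2F_n\|_\infty\le C_0t_n^{-1},\qquad
t_n^{-1}\|F_{n+1}-F_n\|_\infty+\|DF_{n+1}-DF_n\|_\infty\le\eta.
\]
The value $F_n(x)$ depends only on the values of $F$ at the points $y\in2^{-r}t_n\Z^d$ with $|y-x|_\infty\le(r+1)t_n$.
\end{lemma}
\begin{proof}
The compact set $\B_L$ is invariant under $\tau_aF=F(\cdot+a)-F(a)$ and $\delta F=2F(\cdot/2)$. The equivariant case of Theorem \ref{thm:smooth} gives a smooth family $\mathcal S(F)=Fg_{F,1}$ over $\B_L$, joined to $F$ by an equivariant path. Since $\delta\tau_a=\tau_{2a}\delta$, the same is true of $\mathcal S'(F)=\frac12\mathcal S(\delta F)(2\,\cdot)$. Concatenate these paths to join $\mathcal S(F)$ to $\mathcal S'(F)$, with the path stationary near its ends. Apply Theorem \ref{thm:smooth} again with $P=\B_L\times[0,1]$ and $P_0=\B_L\times\{0,1\}$. We obtain a smooth family $\A(F,s)$ with
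\begin{equation}\label{eq:A}
\A(\tau_aF,s)(x)=\A(F,s)(x+a)-F(a)\quad(a\in\Z^d),\qquad \A(F,1)=\tfrac12\A(\delta F,0)(2\,\cdot).
\end{equation}
By the first identity and the compactness of $P\times[0,1]^d$, the quantities $\A-F$, $D\A$, $(D\A)^{-1}$ and $D^2\A$ are uniformly bounded on $\R^d$. For the same reason, $\A$ and $D\A$ are continuous in $s$ uniformly in $(F,x)$.

Let $\eta_1>0$ and $\Gamma=2^{-r}\Z^d\cap rK$. By uniform continuity on $P$, there are $r$ and $\rho>0$ such that $\max_\Gamma|F-F'|<\rho$ implies
\[
\|\A(F,s)-\A(F',s)\|_{C^2(K)}\le\eta_1\quad\text{for all }s.
\]
Choose finitely many $F^j\in\B_L$ and a partition of unity $\psi_j$ on $\{F|_\Gamma:F\in\B_L\}$ subordinate to the $\rho$-balls about $F^j|_\Gamma$. Let $\chi\ge0$ be smooth and supported in $K$, with $\sum_{a\in\Z^d}\chi(\cdot-a)=1$. Put
\[
\tilde\A(F,s)(x)=\sum_{a\in\Z^d}\chi(x-a)\Big(F(a)+\sum_j\psi_j(\tau_aF|_\Gamma)\,\A(F^j,s)(x-a)\Big).
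\]
By \eqref{eq:A}, $\|\tilde\A-\A\|_{C^2(\R^d)}\le C\eta_1$. For small $\eta_1$, the derivative of $\tilde\A$ has a uniformly bounded inverse. Hadamard's theorem then shows that $\tilde\A(F,s)$ is a uniformly bi-Lipschitz diffeomorphism. For $n=k\nu+i$ with $0\le i<\nu$, define
\[
F_n(x)=2^{-k}\tilde\A(\delta^kF,i/\nu)(2^kx).
\]
The assertions follow by taking $\eta_1$ small and $\nu$ large. The second identity in \eqref{eq:A} handles the step from $i=\nu-1$ to the next scale.
\end{proof}

Put $\kappa_2=2$ and $\kappa_3=4$. The group $GL^+(d)$ is covered by $\kappa_d$ closed contractible sets $Z_i$. By polar decomposition it suffices to cover $SO(d)$. Use two arcs for $d=2$, and the four sets $\{|q_i|\ge\frac12\}$ of unit quaternions modulo sign for $d=3$.

\begin{lemma}\label{lem:factor}
Let $h$ be a sufficiently small negative power of two. There is a cover of $\B_L$ by $\kappa_d$ closed sets, on each of which $F$ determines diffeomorphisms $w_1,\dots,w_J$ with the following properties.
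\begin{itemize}
\item[(a)] Each $w_j$ changes one prescribed coordinate and is the identity outside $CK$.
\item[(b)] There are prescribed dyadic scales $\ell_j\in[h,1]$, each occurring at most $C$ times, such that
$\|Dw_j-I\|_\infty\le1/(2\sqrt d)$ and $\|D^2w_j\|_\infty\le C/\ell_j$.
\item[(c)] Every composition $w_j\circ w_{j+1}\circ\dots\circ w_k$ is $C$-bi-Lipschitz.
\item[(d)] $\|w_1\circ\dots\circ w_J-F\|_{\mathcal L^\infty(K)}\le Ch$.
\end{itemize}
The maps $w_j$ are continuous in $F$. These maps, and membership in the closed sets, depend only on $F|_{h\Z^d\cap2K}$.
\end{lemma}
\begin{proof}
The maps $g_n=F_{n-1}^{-1}F_n$ satisfy
\begin{equation}\label{eq:g}
\|g_n-\id\|_\infty\le C\eta t_n,\qquad\|Dg_n-I\|_\infty\le C\eta,\qquad\|D^2g_n\|_\infty\le C/t_n,
\end{equation}
with $C$ independent of $\eta$. Fix $\eta$ small, and with it $\nu$ and $r$. Let $\chi_n$ equal one on $(1+5\nu t_n)K$ and zero outside $(1+6\nu t_n)K$, with derivatives of order $k\le2$ bounded by $Ct_n^{-k}$. Then $\hat g_n=\id+\chi_n\cdot(g_n-\id)$ also satisfies \eqref{eq:g}.

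We claim that the compositions $\hat g_{a+1}\circ\dots\circ\hat g_b$ are uniformly bi-Lipschitz. Fix $x$ and put $\rho=\max(|x|_\infty-1,0)$. The factors with $6\nu t_n<\rho$ act first, and are the identity near $x$. The total displacement before $\hat g_n$ acts is at most $\sum_{n'\geq n}t_{n'}\le2\nu t_n$. So if $2\nu t_n\ge\rho$, then $\hat g_n=g_n$ near the relevant point of the orbit. These last factors telescope to a map $F_a^{-1}F_n$, which is $C_0^2$-bi-Lipschitz. At most $2\nu$ factors remain. Hence the derivative of the composition and its inverse are bounded, which proves the claim. The case $\rho=0$ shows that the composition equals $F_a^{-1}F_b$ on $K$.

Fix $a$ so large that the maps $\hat g_n$, $n>a$, are supported in $\frac54K$, and that these maps and $F_a|_{\frac32K}$ use only samples in $2K$. Choose $b>a$ with $t_b=2^rh$. Then all samples lie in $h\Z^d$, and $F_a\circ\hat g_{a+1}\circ\dots\circ\hat g_b=F_b$ on $K$.

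It remains to factor $G=F_a$ on $\frac54K$. The closed sets in the statement are $\{F:DG(0)\in Z_i\}$. On each, join $I$ to $DG(0)$ by a path in $GL^+(d)$ that depends continuously on $DG(0)$. Continue to $G$ along
\begin{equation}\label{eq:zoom}
x\mapsto sG(0)+s^{-1}\big(G(sx)-G(0)\big),\qquad0<s\le1.
\end{equation}
This gives a path $G_s$ of diffeomorphisms from $\id$ to $G$, continuous in $(F,s)$ in $C^2_{\rm loc}$. Let $\chi$ equal one on $\frac54K$ and be supported in $\frac32K$. By compactness, for a sufficiently fine subdivision $(s_j)$ independent of $F$ and $h$, the maps
\[
\id+\big(\chi\cdot(G_{s_j}-G_{s_{j-1}})\big)\circ G_{s_{j-1}}^{-1}
\]
are as $C^1$-close to $\id$ as we wish. They are bounded in $C^2$ and supported in $CK$, and their composition is $G$ on $\frac54K$. We assign them the scale $1$, and assign $\hat g_n$ the scale $t_n$.

Finally, for each factor $v=(v_1,\dots,v_d)$ put $v^{(i)}(x)=(v_1(x),\dots,v_i(x),x_{i+1},\dots,x_d)$. The maps $v^{(i)}\circ(v^{(i-1)})^{-1}$ each change one coordinate, and their composition is $v$. They satisfy (b) because $v$ is sufficiently $C^1$-close to $\id$. This splitting changes the constant in (c) by a bounded factor.
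\end{proof}

\subsection{Error estimation}

The network is obtained by interpolating the factors. Each factor is resolved on a mesh between $h$ and its own scale, chosen so that both the errors and the parameter counts are summable.

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$ and $L\ge1$. Let $h\le\frac12$ be a power of two, and put $N=h^{-d}$. There is a convex architecture with at most $C\log N$ spline coupling layers and $CN$ parameters, and there are $\kappa_d$ rules depending only on the samples $F|_{h\Z^d\cap2K}$, such that for every $F\in\B_L$ at least one of the resulting networks $\Phi$ satisfies
\begin{gather*}
\|\Phi-F\|_{\mathcal L^\infty(K)}+\|\Phi^{-1}-F^{-1}\|_{\mathcal L^\infty(F(K))}\le CN^{-1/d},\\
\Lip(\Phi)+\Lip(\Phi^{-1})\le C .
\end{gather*}
Here $C$ depends only on $d$ and $L$. If one layer $x\mapsto Ax$ with $A\in GL(d)$ is appended, a single rule suffices.
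\end{theorem}
\begin{proof}
For $h$ bounded below, the identity network suffices. Otherwise let $\tilde w_j$ be the piecewise affine interpolant of $w_j$ on the mesh $\mu_j=h^{2/3}\ell_j^{1/3}$, and put $\Phi=\tilde w_1\circ\dots\circ\tilde w_J$. By (a) and (b) of Lemma \ref{lem:factor}, each $\tilde w_j$ is a spline coupling layer and $J\le C\log N$. Write $\alpha_j=h/\ell_j\le1$, so that $\sum_j\alpha_j^{1/3}\le C$. The number of parameters is at most
\[
C\sum_j\mu_j^{-d}=Ch^{-d}\sum_j\alpha_j^{d/3}\le CN.
\]
The standard interpolation estimates give
\[
\|\tilde w_j-w_j\|_\infty\le C\mu_j^2/\ell_j=Ch\alpha_j^{1/3},\qquad
\|D\tilde w_j-Dw_j\|_\infty\le C\mu_j/\ell_j=C\alpha_j^{2/3}.
\]
Replace the factors one at a time, always keeping the exact factors on the outside. By (c),
\begin{equation}\label{eq:orbit}
\|\tilde w_j\circ\dots\circ\tilde w_J-w_j\circ\dots\circ w_J\|_\infty\le C\sum_{k\ge j}h\alpha_k^{1/3}\le Ch.
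\end{equation}
Together with (d), this proves the forward estimate.

For almost every $x$ we have $D\Phi(x)=\prod_j(B_j+E_j)$, where $B_j$ is $Dw_j$ evaluated on the exact orbit of $x$. By \eqref{eq:orbit} and (b), $\|E_j\|\le C\alpha_j^{2/3}+Ch/\ell_j$, and so $\sum_j\|E_j\|\le C$. All products of consecutive $B_j$ are bounded by (c). Expanding the product therefore gives
\[
\|D\Phi(x)\|\le C\prod_j(1+C\|E_j\|)\le C.
\]
Also $\|(B_j+E_j)^{-1}-B_j^{-1}\|\le4\|E_j\|$, so the same argument bounds $D\Phi(x)^{-1}$. Since $\Phi$ is a piecewise affine homeomorphism, both Lipschitz bounds follow. The inverse estimate follows from $|\Phi^{-1}(F(x))-x|\le\Lip(\Phi^{-1})|F(x)-\Phi(x)|$.

On each of the $\kappa_d$ compact sets, the nodal values are continuous in $F$ and factor through the samples. They are therefore continuous functions of the samples. Extend them to all sample vectors by Tietze's theorem, followed by projection onto the convex parameter set. This defines the rules. If a linear layer is available, take $A=DG(0)$ and factor $A^{-1}G$ using \eqref{eq:zoom} alone. No choice of $Z_i$ is then needed.
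\end{proof}

\begin{remark}
The constant $C$ comes from compactness and is not explicit. The theorem concerns spline couplings, and we do not claim it for affine couplings alone. The lower bounds below apply to both.
\end{remark}

\section{Lower bounds}\label{sec:lower}

\subsection{Optimality of the rate}

The first bound adapts the width argument of \cite{DHM} to several rules.

\begin{theorem}\label{thm:rate}
Let $d\ge2$ and $L>1$. For any $m$ rules for architectures with at most $W\geq1$ parameters, there is $F\in\B_L$ on which each rule has $\mathcal L^\infty(K)$ error at least $c(d,L)(mW)^{-1/d}$, where $c(d,L)>0$.
\end{theorem}
\begin{proof}
Put $n=m(W+1)$. Choose $n$ disjoint cubes in $K\setminus\{0\}$ of side comparable to $n^{-1/d}$. Let $\varphi_i$ be tent functions on them of height $\beta=c(d,L)n^{-1/d}$, so small that $F_a=\id+\sum_ia_i\varphi_ie_1\in\B_L$ for all $a\in[-1,1]^n$. Then $\|F_a-F_b\|_{\mathcal L^\infty(K)}=\beta|a-b|_\infty$.

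Let $X_j$ be the compact set of $a$ on which rule $j$ has error at most $\beta/2$. The fibers of the rule on $X_j$ have diameter at most one. Pulling back a fine closed cover of its image in $\R^W$, we cover $X_j$ by finitely many closed sets of diameter less than two, with multiplicity at most $W+1$. If the $X_j$ covered $[-1,1]^n$, we would have a closed cover of multiplicity at most $n$ in which no member meets opposite faces. This contradicts Lebesgue's covering theorem.
\end{proof}

\subsection{The number of rules}

\begin{lemma}\label{lem:close}
There is $\epsilon_d>0$ such that continuous maps $p\mapsto F_p\in\B_L$ and $p\mapsto\Phi_p\in\T_d$ are homotopic in $\T_d$ whenever $\|\Phi_p-F_p\|_{\mathcal L^\infty(K)}<\epsilon_d/L$ for all $p$.
\end{lemma}
\begin{proof}
The map $g_p=F_p^{-1}\Phi_p$ is $\epsilon_d$-close to $\id$ on $K$. By (F2), $g_p=k_pk_p'$ with continuous factors, where $k_p\in\Hh(K)$ and $k_p'=\id$ on $\frac12K$. Both $sk_p(\cdot/s)$ and $s^{-1}k_p'(s\,\cdot)$ tend to $\id$ in $\T_d$ as $s\to0$, uniformly in $p$.
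\end{proof}

Let $\Lambda\subset\bigoplus_{k\ge1}\pi_k(\T_d,\id)\otimes\Q$ be the span of the classes represented by maps $S^k\to\B_L$ for some $L$.

\begin{lemma}\label{lem:classes}
If $d\ge5$, then $\Lambda$ is infinite-dimensional. If $d=4$, then $\Lambda$ contains a nonzero class of degree six.
\end{lemma}
\begin{proof}
Let $\PL(d)$ and $\Top(d)$ be the simplicial groups of germs of piecewise linear and topological homeomorphisms at a point. Taking germs identifies them, up to weak equivalence, with the corresponding groups of homeomorphisms of $S^d$ that fix a point $\infty$ \cite{KL,KS}. In the topological case this group is $\T_d$.

A class in $\pi_k\PL(d)$ is thus represented by a piecewise linear homeomorphism of $\Delta^k\times S^d$ over $\Delta^k$. By compactness, its slices are uniformly bi-Lipschitz in the chordal metric $q$. Stereographic projection satisfies $|x-y|=2q(x,y)/(q(x,\infty)q(y,\infty))$, so the slices are also uniformly bi-Lipschitz on $\R^d$. Subtracting their values at $0$ shows that $\Lambda$ contains the image of $\pi_k\PL(d)\otimes\Q$ for all $k\geq1$.

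Let $d\ge5$. Then $\Top(d)/\PL(d)\simeq K(\Z/2,3)$ \cite[Essay V]{KS}, so this image is all of $\pi_k\T_d\otimes\Q$. By \cite{GRW}, the Pontryagin classes $p_1,p_2,\dots$ are algebraically independent in $H^*(B\Top(d);\Q)$. They remain so in its simply connected double cover. If $\Lambda$ were finite-dimensional, that cover would have a finitely generated minimal model, and its Betti numbers would grow at most polynomially. This is incompatible with infinitely many algebraically independent classes.

Let $d=4$. Watanabe \cite{Watanabe} constructed a class in $\pi_2B\mathrm{Diff}_\partial(D^4)$ detected by a configuration space integral. Lin and Xie \cite{LX} showed that this integral depends only on the formal smooth structure. Consequently the class has nonzero image under the smoothing theory map to $\pi_6(\Top(4)/O(4))\otimes\Q$. That map factors through $\pi_6(\PL(4)/O(4))$, since $B\mathrm{Diff}_\partial(D^4)\simeq\Omega_0^4(\PL(4)/O(4))$ \cite{BL}. The groups $\pi_5O(4)$ and $\pi_6O(4)$ are finite. Hence $\pi_6\PL(4)\otimes\Q\to\pi_6\Top(4)\otimes\Q$ is nonzero.
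\end{proof}

\begin{lemma}\label{lem:cup}
For $d\ge4$ and $n\ge1$, there are $L$, a product of spheres $Y$, and a map $\gamma:Y\to\B_L$ such that $Y$ cannot be covered by $n$ open sets on each of which $\gamma$ is null-homotopic in $\T_d$.
\end{lemma}
\begin{proof}
We choose based maps $\gamma_i:S^{k_i}\to\B_{L_i}$ that represent nonzero elements of $\Lambda$. Put $Y=\prod_{i=1}^nS^{k_i}$, $L=\prod_iL_i$ and $\gamma(y)=\gamma_1(y_1)\circ\dots\circ\gamma_n(y_n)$. Let $z_i\in H^{k_i}(Y;\Q)$ be the generator coming from the $i$th sphere. The rational Hurewicz map of a connected topological group is injective \cite[Appendix]{MM}. So there are classes $u_i\in H^{k_i}(\T_d;\Q)$ taking the value one on $\gamma_i$.

For $d=4$, take all $\gamma_i$ equal, of degree six, and all $u_i$ equal. Then $\gamma^*u_i=z_1+\dots+z_n$, whose $n$th power is $n!\,z_1\cdots z_n$. For $d\ge5$ there are two cases. If $\Lambda$ is nonzero in infinitely many degrees, choose $k_i>k_1+\dots+k_{i-1}$. Otherwise choose linearly independent $\gamma_i$ of one degree, with $u_i$ dual to them. In either case $\gamma^*u_i=z_i$.

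Thus $\prod_i\gamma^*u_i\ne0$ in all cases. If $\gamma$ were null-homotopic on each member of an open cover $U_1,\dots,U_n$, then $\gamma^*u_i$ would lift to $H^*(Y,U_i;\Q)$. The product would then lift to $H^*(Y,Y;\Q)=0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:no}
\begin{itemize}
\item[(a)] Let $d\in\{2,3\}$ and $L\geq1$. For any $m<\kappa_d$ rules for convex architectures, there is a rotation on which each rule has $\mathcal L^\infty(K)$ error at least $\epsilon_d$.
\item[(b)] Let $d\ge4$ and $m\ge1$. There is $L=L(d,m)$ such that for any $m$ rules for linearizable architectures, there is $F\in\B_L$ on which each rule has $\mathcal L^\infty(K)$ error at least $\epsilon_d/L$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $U_j\subset SO(d)$ be the open set on which rule $j$ has error less than $\epsilon_d$. By Lemma \ref{lem:close} and convexity, the inclusion $U_j\to\T_d$ is null-homotopic. By (F3), the nonzero class $u\in H^1(SO(d);\Z/2)$ extends to $\T_d$, so it vanishes on each $U_j$. Since $u^{\kappa_d-1}\ne0$, fewer than $\kappa_d$ such sets cannot cover $SO(d)$.

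(b) Cover $GL(d)$ by finitely many, say $b_d$, open sets that are contractible in $GL(d)$. Apply Lemma \ref{lem:cup} with $n=mb_d$. Let $U_j\subset Y$ be the open set on which rule $j$ has error less than $\epsilon_d/L$. By Lemma \ref{lem:close} and linearizability, $\gamma|_{U_j}$ is homotopic to a map into $GL(d)$. Hence $U_j$ is a union of $b_d$ open sets on which $\gamma$ is null-homotopic. The sets $U_1,\dots,U_m$ therefore miss some $y\in Y$, and we take $F=\gamma(y)$.
\end{proof}

\begin{corollary}\label{cor:Lp}
In either case of Theorem \ref{thm:no}, each of the $m$ networks $\Phi$ produced for the stated target $F$ satisfies
\[
\|\Phi-F\|_{\mathcal L^p(K)}\ge c(d,L,p)\big(L+\Lip(\Phi|_K)\big)^{-d/p},\qquad1\le p<\infty,
\]
with $c(d,L,p)>0$.
\end{corollary}
\begin{proof}
We may assume $\epsilon:=\epsilon_d/L\le1$. The error is at least $\epsilon$ at some point of $K$. It is at least $\epsilon/2$ on the intersection of $K$ with the ball of radius $\epsilon/(2L+2\Lip(\Phi|_K))$ about that point. Integrate over this set.
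\end{proof}

\begin{remark}
In the setting of the corollary, attaining the $\mathcal L^2$ rate $N^{-1/d}$ of \cite{JZZ} on all of $\B_L$ requires Lipschitz constants of order at least $N^{2/d^2}$. These are worst-case statements, and the bad target depends on the rules. In part (b), $L$ depends on $m$. We do not determine whether finitely many rules can suffice for a given $L$ when $d\ge4$.
\end{remark}

\appendix
\section{A construction by lifting}

Theorem \ref{thm:no} concerns networks that are bijections of $\R^d$ itself. With $d$ extra coordinates, Klee's two-shear construction \cite{Klee} gives a single continuous selection in every dimension. Let $G$ be the piecewise affine interpolant of $F$ on $2K$ with mesh $h$, and let $H$ be that of $F^{-1}$ on a grid cube containing $2L\sqrt d\,K$. Extend both to $\R^d$ by precomposing with the projection onto the respective cube. They are $\sqrt dL$-Lipschitz, and their $O(h^{-d})$ nodal values are continuous in $F\in\B_L$. The two additive coupling layers
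\[
\Phi(x,z)=\big(x-H(z+G(x)),\ z+G(x)\big)
\]
form a $(1+\sqrt dL)^2$-bi-Lipschitz homeomorphism of $\R^{2d}$. For $x\in K$ and $y\in F(K)$, the interpolation estimates give
\[
\Phi(x,0)=(0,F(x))+O(h),\qquad\Phi^{-1}(0,y)=\big(H(y),\,y-G(H(y))\big)=(F^{-1}(y),0)+O(h).
\]
The induced maps $G$ and $H$ on $\R^d$ are inverse to each other only up to $O(h)$, and need not be injective. This is why Theorem \ref{thm:no} does not apply to them.

\end{document}
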